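# Learning Pertinent Advice with Zero Violation and No Slater Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that advises a human must ration its advice, and must learn to do so without knowing the environment or the human's adherence. In the adherence-aware model of Chen, Li, Sun and Wang, the known guarantee lets the learned policy overshoot its advice budget. In general constrained MDPs, removing the overshoot provably costs a factor that blows up as the feasibility margin (the Slater constant) shrinks. This paper shows that the option to defer eliminates that cost. For any number of budgets of any size, we learn an $\epsilon$-optimal policy that meets all of them exactly, using $\tilde O(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$ episodes. With one more factor of $S$ in the leading term, a single data set serves all budgets named afterwards. Both leading terms are minimax optimal and equal those of the corresponding unconstrained problems. The budgets can also be kept during learning, again with regret that does not depend on them.

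## 1 Introduction

Decision-support systems work beside drivers, physicians and operators who keep the final say. Such a system cannot assume that its advice will be followed, and it cannot speak at every step without being tuned out. Chen et al. (2024) capture both facts in one sequential model. The human follows advice with an unknown probability, the **adherence level**, and the machine may **defer**, that is, stay silent. They ask for *pertinent* advice: the best policy when advice carries a penalty, or when the expected number of interventions has a budget $D$. They show that one round of exploration serves all penalties and all budgets.

Two issues remain. First, their policy may exceed the budget by $\epsilon$. This says little about a request such as "interrupt me in this situation on at most one trip in a thousand", and a person may have many such requests. Second, it is not known how much harder rationed advice is to learn than unrestricted advice. The theory of constrained Markov decision processes (CMDPs) suggests that it is much harder. There, exact feasibility multiplies the sample complexity by $(H/\zeta)^2$, where $H$ is the horizon and $\zeta$ is the Slater constant. For an advice budget, $\zeta=D$.

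We prove that, to leading order, rationed advice is no harder to learn at all. The reason is that the machine can defer at *every* state. A price of order $H$ on one piece of advice therefore switches that advice off, and optimal values stay of order $H$ however many prices are charged. Our proofs use nothing else about the model. They apply to every tabular CMDP with known nonnegative costs and a zero-cost action in each state.

### 1.1 Related Work

**Modeling advice.** Grand-Clément and Pauphilet (2022) study planning under partial adherence, and Jacq et al. (2022) study agents that may hand control to a default policy. Chen et al. (2024) combine the two and pose the learning problem. Their Theorem 2 and Corollary 1, as formally stated, use $\tilde O(H^5S^2A/\epsilon^2)$ episodes and allow a violation of $\epsilon$.

**Learning feasible policies.** For one constraint, Liu et al. (2026) use $\tilde O(H^3SA/\epsilon^2)$ episodes with violation $\epsilon$, and $\tilde O(H^5SA/(\epsilon^2\zeta^2))$ with zero violation. Vaswani et al. (2022) prove, for discounted problems, that this extra factor is necessary even with a simulator. For $m$-dimensional convex constraints, Miryoosefi and Jin (2022) use $\tilde O(\min\{m,S\}H^4SA/\epsilon^2)$ episodes and allow violation. The safe reward-free bounds of Huang et al. (2023) depend on feasibility margins.

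**Feasibility during learning.** With knapsack constraints on cumulative consumption, regret bounds deteriorate with the smallest budget (Badanidiyuru et al., 2018; Brantley et al., 2020). Brantley et al. assume a null action at the start of an episode, which is weaker than a defer option. When each episode's policy must be feasible, Yu et al. (2024) obtain regret $\tilde O(H^{2.5}S\sqrt{AK}/\zeta)$ over $K$ episodes for one constraint.

**Techniques.** We borrow exponential prices from Awerbuch et al. (1993) and the conjugate treatment of convex objectives from Agrawal and Devanur (2014). We also use known state-action pairs (Brafman and Tennenholtz, 2002), the total-variance argument (Azar et al., 2017), upper occupancy bounds (Jin et al., 2020) and $1/n$ exploration (Ménard et al., 2021). Regret of order $\sqrt S$ against changing rewards is due to Tiapkin et al. (2025). Li and Tsuchiya (2026) reach the minimax rate by correcting the model with temporal-difference errors. Our Lemma 4 is a result of this kind that tolerates prices of order $H$ per step at no loss. Its sign rule resembles a reduction of Cutkosky and Orabona (2018).

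This paper makes two contributions.

First, we determine, up to logarithms and lower-order terms, the sample complexity of exactly feasible advice, both for given budgets and for all budgets at once.

Second, we give algorithms that respect the budgets while they learn, with regret free of the number and size of the budgets.

## 2 Model Setup

We recall the model of Chen et al. (2024). A human acts in an episodic MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$, time-dependent transitions and rewards in $[0,1]$. At each step the machine advises an action or defers. If it defers, the human follows a fixed policy $\pi^{\mathtt H}$. If it advises $a$ at state $s$, the human takes $a$ with probability $\theta(s,a)$. Otherwise the human draws from $\pi^{\mathtt H}$ conditioned on differing from $a$.

**The machine's MDP.** The machine thus faces an MDP with $A+1$ actions. We index its $N=HS(A+1)$ *triples* by $j=(h,s,a)$ and write $h_j$ for the step of $j$. The set $\mathcal J$ of *advice triples* consists of those with $a\ne\text{defer}$. Playing $j$ yields a reward in $[0,1]$ with mean $r_j$ and a next state drawn from $P_j$. Policies may be randomized and history-dependent. Let $\mu^\pi_j$ be the probability that $\pi$ plays $j$, so that its value is $V^\pi=\langle\mu^\pi,r\rangle$.

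**Definition 1.** *A burden function is a map $\psi:[0,1]^{\mathcal J}\to[0,\infty]$ that is convex, lower semicontinuous and nondecreasing in each coordinate, with $\psi(0)=0$.*

Applying $\psi$ to the advice coordinates, define
$$U(\pi)=V^\pi-\psi(\mu^\pi),\qquad \mathrm{OPT}=\max_\pi U(\pi).$$
Let $\mu^*$ be the occupancy of a maximizer. A policy is *$\epsilon$-optimal* if $U(\pi)\ge\mathrm{OPT}-\epsilon$.

**Pertinent advice.** The penalty formulation of Chen et al. is $\psi(x)=\beta\sum_jx_j$. Their budget formulation has $\psi(x)=0$ if $\sum_jx_j\le D$ and $\psi(x)=\infty$ otherwise. Any family of budgets $\langle c_i,x\rangle\le D_i$ with $c_i\ge0$ and $D_i\ge0$ is encoded in the same way. An $\epsilon$-optimal policy has finite burden, so **it violates no budget**.

## 3 The Learning Problem

We work in the fully unknown environment: the transitions, the rewards, $\pi^{\mathtt H}$ and $\theta$ must all be learned. We consider three problems.

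$\mathcal P_1$ (one burden): $\psi$ is given, and the machine must output an $\epsilon$-optimal policy.

$\mathcal P_2$ (all burdens): the machine explores first. It must then output an $\epsilon$-optimal policy for every $\psi$, with no further data.

$\mathcal P_3$ (every episode): $\psi$ is given, and the policy of each learning episode must have finite burden. The regret is the sum of $\mathrm{OPT}-U(\pi)$ over these policies.

For $\mathcal P_1$ we also track the learning process. Let $G_t$ be the total reward of episode $t$, let $I_t(j)$ indicate that advice $j$ is given in it, and let $\bar I_k=\frac1k\sum_{t\le k}I_t$. Define
$$\mathrm{Reg}(K)=K\cdot\mathrm{OPT}-\mathbb E\Big[\sum_{t\le K}G_t-K\psi(\bar I_K)\Big].$$

### 3.1 Main Results

The notation $\tilde O$ hides logarithms of $H,S,A,K,1/\epsilon,1/\delta$. It hides nothing that depends on $\psi$.

**Theorem 1 (Problem $\mathcal P_1$, informal).** Algorithm 1 has regret $\tilde O(\sqrt{H^3SAK}+H^4S^2A)$. With probability one, the advice it gives in its first $k$ episodes is within $k$ times each budget, for every $k$. It yields an $\epsilon$-optimal policy from $\tilde O(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$ episodes.

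For a single budget $D$, the leading term improves on Liu et al. (2026) by the factor $(H/D)^2$.

**Theorem 2 (Problem $\mathcal P_2$, informal).** After $\tilde O(H^3S^2A/\epsilon^2+H^4S^2A/\epsilon)$ exploration episodes, Algorithm 2 returns $\epsilon$-optimal policies for all burden functions simultaneously.

Compared with Chen et al. (2024), this removes the violation, covers arbitrary families of budgets, and saves $H^2$ in the leading term.

**Theorem 3 (Problem $\mathcal P_3$, informal).** Calling Algorithm 2 before each episode keeps every executed policy feasible, with regret $\tilde O(\sqrt{H^3S^2AK}+H^4S^2A)$.

For a single budget, the leading term improves on Yu et al. (2024) by the factor $H/D$.

The next result shows that the leading terms of Theorems 1 and 2 are optimal, and that the defer option is what makes them possible.

**Proposition 1.**

(a) *Let $S\ge4$, $A\ge2$, $H\ge10$, $K\ge HSA$, and fix any budget $D\ge1$. Every learner using $K$ episodes has an instance on which its output is $\Omega(\sqrt{H^3SA/K})$-suboptimal with probability at least $1/3$. It also has an instance with regret $\Omega(\sqrt{H^3SAK})$.*

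(b) *There is a constant $C$ such that, for $A\ge3$, $S\ge C\log A$, $H\ge C\log S$ and $\epsilon\le1/20$, solving $\mathcal P_2$ with probability $1/2$ takes $\Omega(H^3S^2A/\epsilon^2)$ episodes.*

(c) *Suppose defer is unavailable at just one state. For every $D\in(0,1/2]$ there is a problem with $H=2$, three states and one budget of size $D$ in which finding a $1/4$-optimal policy with probability $3/4$ takes at least $1/(4D)$ episodes. This holds although a zero-cost policy is known.*

## 4 Algorithms and Analyses

Fix $K\ge2$ and $\delta\in(0,1)$, and set
$$L=\log\frac{4SNK^2}{\delta},\quad n_0=\lceil49H^2SL\rceil,\quad \Lambda=Nn_0L,\quad \gamma=\min\Big\{\frac1{20},\sqrt{\frac{NL}K}\Big\}.$$
Note that $\Lambda\le100H^3S^2AL^2$. Both algorithms run in polynomial time, given an oracle for the maximization in (4). For finitely many budgets that maximization is a linear program.

### 4.1 Estimates, prices and accounts

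**Estimates.** A *snapshot* consists of the number $n_j$ of recorded plays of each triple and the empirical estimates $\hat r_j,\hat P_j$. Call $j$ *known* if $n_j\ge n_0$. Every policy is run with a *cut*: after it plays an unknown triple, the machine defers for the rest of the episode and records nothing further. For all triples, $I_t(j)$ now indicates that $j$ is recorded in episode $t$. Put
$$\rho_j=\sqrt{\frac{n_0}{\max\{n_j,n_0\}}},\qquad P^+_j(s')=\Big(\sqrt{\hat P_j(s')}+\sqrt{L/n_j}\Big)^2,\qquad \kappa_j=P_j^+-\hat P_j,$$
where the last two are defined for known $j$.

For a Markov policy $\pi$ and $Q\in\{P,\hat P,P^+\}$, define vectors in $\mathbb R^N$ by $d^Q(H+1,\cdot)=0$ and
$$d^Q(h,s)=\sum_a\pi_h(a|s)\Big[\mathbf 1_j+\mathbb I\{j\text{ known}\}\sum_{s'}Q_j(s')\,d^Q(h+1,s')\Big],\quad j=(h,s,a).\tag{1}$$
Here $\mathbf 1_j$ is a unit vector. We write $d,\hat d,d^+$ for the three choices of $Q$ and omit the argument $(1,s_1)$. Thus $d_j$ is the probability that $j$ is recorded. The cut policy gives advice $j$ with probability exactly $d_j$, and its value is at least $\langle d,r\rangle$.

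**Prices.** Let $w\in[0,4H]^{\mathcal J}$ be prices, extended by zero to defer triples. Let $b$ be bonuses with $|b_j|\le\rho_j$ on known triples and $b_j=0$ elsewhere. Put $\tilde r_j=\hat r_j$ for known $j$ and $\tilde r_j=2(H-h_j+1)$ otherwise. With $V_{H+1}=0$, define
$$q_j=\tilde r_j+b_j+\mathbb I\{j\text{ known}\}\hat P_jV_{h_j+1},\qquad V_h(s)=\max_a\big(q_{(h,s,a)}-w_{(h,s,a)}\big).\tag{2}$$
Then $V_1(s_1)=\max_\pi\langle\hat d,\tilde r+b-w\rangle$. Because defer is free, backward induction gives
$$-(H-h+1)\le q_{(h,s,a)},\,V_h(s)\le2(H-h+1).\tag{3}$$
Hence a policy that is greedy in (2) never gives advice priced at $4H$, whatever the data.

**Accounts.** Each advice triple has a balance, starting at $B_0(j)=-2-2L/\gamma$. In round $t$ we set prices $w_t$, make a deposit $x_t$, and pay a charge $z_t\in[0,1]^{\mathcal J}$:
$$w_t(j)=4H\min\{1,e^{-\gamma B_{t-1}(j)}\},\quad x_t\in\arg\max_x\{\langle w_t,x\rangle-\psi(x)\},\quad B_t=B_{t-1}+x_t-(1+\gamma)z_t.\tag{4}$$
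Comparing $x_t$ with $0$ gives $\psi(x_t)\le4HN$. Comparing it with $\mu^*$ gives
$$\mathrm{OPT}\le\langle\mu^*,r-w_t\rangle+\langle w_t,x_t\rangle-\psi(x_t).\tag{5}$$
By monotonicity and convexity,
$$0\le v\le\frac1k\sum_{t\le k}x_t\quad\Longrightarrow\quad\psi(v)\le\frac1k\sum_{t\le k}\psi(x_t)<\infty.\tag{6}$$

**Proposition 2 (No overdraft).** *Suppose $z_t(j)=0$ whenever $w_t(j)=4H$. The following hold for every $k$, with sums over $t\le k$.*

(a) *For each $j$, either $w_t(j)=4H$ for all $t\le k$, or $\sum x_t(j)\ge(1+\gamma)\sum z_t(j)+2L/\gamma$. In both cases $\sum z_t(j)\le\sum x_t(j)$.*

(b) $\sum\langle w_t,x_t-z_t\rangle\le24HNL/\gamma+10\gamma\sum\langle w_t,z_t\rangle$.

The usual route to exact feasibility tightens the constraint and pays for the tightening at the rate $H/\zeta$. Here each piece of advice keeps its own reserve, and pays for it at its own price.

### 4.2 Online algorithm for $\mathcal P_1$

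The prices depend on the data, so the usual exploration bonus is not valid. The bonus $\rho_j$ is valid, but too large by a factor of at least $\sqrt S$. Algorithm 1 therefore uses it with both signs. It is optimistic about $j$ when $j$ is planned with probability below a threshold $1/y(j)$, and pessimistic above it. The threshold is learned from temporal-difference errors.

**Algorithm 1: Advice with accounts**

1. Input $\psi,K,\delta$. Set $\eta=\gamma/H$ and $y_1\equiv1$. Repeat steps 2–5 for $t=1,\dots,K$.
2. Compute $w_t,x_t$ by (4). With $\hat d$ ranging over Markov policies, find a saddle point of the bilinear problem
$$\max_{\hat d}\min_b\ \langle\hat d,\tilde r+b-w_t\rangle-\sum_jb_j/y_t(j).$$
3. Compute $q,V$ from $(w_t,b)$ by (2). Let $\pi_t$ be a greedy Markov policy that induces $\hat d$, and run it with a cut.
4. For each recorded known $j$, with observed reward $R$ and next state $s'$, set $\xi_t(j)=R+V_{h_j+1}(s')-q_j$. For each known $j$, set $c_t(j)=2\rho_j(d_j^+-\hat d_j)$. All other entries are zero.
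5. Set $y_{t+1}(j)=y_t(j)\big(1-\eta\xi_t(j)-\eta c_t(j)\big)$. Charge $z_t=I_t$ and update the snapshot.

Step 2 is a linear program. Since $\hat d$ is optimal for $b$, it is supported on greedy triples, so the policy in step 3 exists.

**Theorem 1.** *For every burden function, Algorithm 1 surely satisfies $\psi(\bar I_k)<\infty$ for all $k\le K$. Moreover,*
$$\mathrm{Reg}(K)\le\mathcal R:=206H\sqrt{NKL}+61H\Lambda.$$

**Corollary 1.** *Let $\epsilon\in(0,H]$. Run Algorithm 1 independently $\ell=\lceil\log_2(2/\delta)\rceil$ times, with confidence parameter $\delta/(2\ell)$ and the least $K$ such that $(\mathcal R+H)/K\le\epsilon/4$. Select the run maximizing $\sum_t(G_t-\psi(x_t))$, and output the uniform mixture of its $K$ executed policies. This uses $\tilde O(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$ episodes, and the output is $\epsilon$-optimal with probability at least $1-\delta$.*

### 4.3 Certified planning for $\mathcal P_2$ and $\mathcal P_3$

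In these problems a policy must be feasible before it is ever run. Algorithm 2 simulates the accounts and charges an upper confidence bound on each advice probability. For a deterministic policy and a known triple $i$, define the vectors
$$u_i(s')=\hat d(h_i+1,s')-\sum_{s''}\hat P_i(s'')\hat d(h_i+1,s''),\qquad \Delta=\sum_{i\text{ known}}d_i^+\sum_{s'}\kappa_i(s')\,|u_i(s')|,$$
with absolute values taken entrywise.

**Algorithm 2: Certified planner**

1. Input a snapshot and $\psi$. Set $\alpha=\sqrt{L\Lambda/K}$, and $b_j=\min\{\rho_j,\rho_j^2/\alpha\}$ for known $j$. Open fresh accounts.
2. For $t=1,\dots,K$: compute $w_t,x_t$ by (4), take a deterministic policy $\pi_t$ that is greedy for $(w_t,b)$, and charge $z_t=\min\{1,\hat d+\Delta\}$ on $\mathcal J$.
3. Output the uniform mixture $\bar\pi$ of the cut policies $\pi_1,\dots,\pi_K$.

Call a snapshot *accurate* if, for all known $j$ and all $s'$,
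$$|\hat r_j-r_j|\le\sqrt{L/n_j},\qquad \Big|\sqrt{\hat P_j(s')}-\sqrt{P_j(s')}\Big|\le\sqrt{L/n_j}.$$

**Proposition 3.** *Let $\bar d$ be the average of the vectors $d$ of $\pi_1,\dots,\pi_K$. For an accurate snapshot and every $\psi$,*
$$\mathrm{OPT}-U(\bar\pi)\le60\,(L/\alpha+H)\big(\Lambda/K+\langle\bar d,\rho^2\rangle\big).$$

The main step is a law of total variance in the $\ell_1$ norm (Lemma 5). It shows that bounding all advice probabilities separately costs only a logarithmic factor more than bounding their priced sum.

**Theorem 2.** *For $K$ episodes, run with a cut the policy maximizing $\langle d^+,\rho^2\rangle$, found by backward induction. Keep the snapshot at which this maximum was smallest. With probability at least $1-\delta$, for all $\psi$ simultaneously, Algorithm 2 applied to this snapshot satisfies*
$$\mathrm{OPT}-U(\bar\pi)\le1140\big(\sqrt{L\Lambda/K}+H\Lambda/K\big).$$

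**Theorem 3.** *Fix $\psi$. In each episode $k\le K$, run the output $\bar\pi^k$ of Algorithm 2 on the current snapshot. With probability at least $1-\delta$, every $\bar\pi^k$ has finite burden, and*
$$\sum_{k\le K}\big(\mathrm{OPT}-U(\bar\pi^k)\big)\le240\big(\sqrt{KL\Lambda}+H\Lambda\big).$$

**Limitations.** The optimal leading terms dominate for $\epsilon\le1/(HS)$ in Corollary 1 and for $\epsilon\le1/H$ in Theorem 2. We do not know whether the lower-order term can be removed. Theorem 3 is a factor $\sqrt S$ above the lower bound, and this gap remains open. The output policies are mixtures and need not be Markov.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
- B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. FOCS, 1993.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
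- A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. J. ACM, 2018.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- K. Brantley et al. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
- G. Chen, X. Li, C. Sun and H. Wang. Learning to make adherence-aware advice. ICLR, 2024. arXiv:2310.00817.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- J. Grand-Clément and J. Pauphilet. The best decisions are not the best advice: making adherence-aware recommendations. arXiv:2209.01874, 2022.
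- R. Huang, J. Yang and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.
- A. Jacq, J. Ferret, O. Pietquin and M. Geist. Lazy-MDPs: towards interpretable reinforcement learning by learning when to act. AAMAS, 2022.
- C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- C. Liu, Y. Li and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
- S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
- G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
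- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- D. Tiapkin, E. Chzhen and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025.
- S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- K. Yu, D. Lee, W. Overman and D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.

## A Proofs

Section A.1 proves the lower bounds and Section A.2 the shared lemmas. Sections A.3 and A.4 analyze Algorithms 1 and 2.

### A.1 Proofs for Section 3

*Proof of Proposition 1.* Throughout, $\theta\equiv1$.

**(a)** We adapt the waiting construction of Domingues et al. (2021) so that one piece of advice suffices. The human always plays action $0$. From $s_1$ the process moves to one of $S'=S-3$ contexts, uniformly at random.

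In a context, an *arm* is a nonzero action at one of the steps $2,\dots,\lfloor H/2\rfloor$. There are $M=(\lfloor H/2\rfloor-1)(A-1)\ge4$ arms per context, and all other moves stay in place. An arm leads to an absorbing good state with probability $1/2$, and otherwise to an absorbing bad state. Only the good state pays, with reward $1$ at each step after $\lfloor H/2\rfloor$.

In each context, independently, choose one special arm uniformly. Raise its success probability by $\nu=\sqrt{S'M/(32K)}\le1/4$. The best policy advises once, so it is feasible for every $D\ge1$. A policy that misses the special arm with probability $p$ loses at least $H\nu p/2$.

Fix a context. Let $\mathbb P_i$ be the law of the data when its special arm is $i$, and $\mathbb P_0$ the law when it has none. The context occurs $K/S'$ times in expectation, and $\mathrm{kl}(\frac12,\frac12+\nu)\le4\nu^2$. Hence $\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\nu^2K/S'$. By Pinsker's and Jensen's inequalities, the output pulls the special arm of this context with average probability at most
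$$1/M+\sqrt{2\nu^2K/(S'M)}\le1/2.$$
So $\mathbb Ep\ge1/2$, which forces $\mathbb P(p\ge1/4)\ge1/3$. This proves the first claim. The same bound on $\mathbb Ep$ holds for the policy of each episode, so the average regret is at least $KH\nu/4$.

**(b)** Ridel and Cohen (2026) prove the following, for a constant $C'$. Let $A\ge2$, $S\ge C'\log_2A$, $H\ge C'\log_2S$ and $\epsilon\le\min\{1/5,H/48\}$. Then an algorithm that, with probability $1/2$, returns an $\epsilon$-optimal policy for every reward function needs $\Omega(H^3S^2A/\epsilon^2)$ episodes. We reduce from this problem.

Given an MDP $\mathcal M$ of horizon $H$, add one initial step, three states (start, out and an absorbing sink) and an action stop. The human always plays stop, which leads to the sink. At start, action 1 enters $\mathcal M$, action 2 leads to out, and all others lead to the sink. Non-stop actions at out stay there. Non-stop actions in $\mathcal M$ or at out pay $1$, and nothing else pays.

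Take a deterministic policy $\pi$ of $\mathcal M$, a reward function $r'$ with values in $[0,1]$, and $v\in[0,H]$. Let $\psi$ forbid all advice in $\mathcal M$ other than that of $\pi$, price the advice of $\pi$ at $1-r'$, and price advice at out at $1-v/H$. The best utilities after actions 1 and 2 are then $V^\pi(r')$ and $v$.

An $\epsilon$-optimal policy advises action 1 with probability above $1/2$ if $V^\pi(r')>v+2\epsilon$, and below $1/2$ if $V^\pi(r')<v-2\epsilon$. Varying $v$, a solution of $\mathcal P_2$ determines every $V^\pi(r')$ to within $2\epsilon$. This gives a $4\epsilon$-optimal policy of $\mathcal M$ for every $r'$.

**(c)** At $s_1$, deferring pays $0$ and leads to an idle state. Advising the one non-default action pays $1$. It leads with probability $p$ to the state where defer is unavailable, and otherwise to the idle state. Nothing else pays. The budget limits the probability of advice at the state without defer to $D$.

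If $p=0$, a $1/4$-optimal policy gives the paying advice with probability at least $3/4$. If $p=2D$, a feasible policy gives it with probability at most $1/2$. Success in both cases requires the two laws of the data to be at total variation distance at least $1/2$. That distance is at most $2DK$. ∎

### A.2 Proofs for Section 4.1

*Proof of Proposition 2.* Fix $j$ and drop it from the notation.

(a) The balance falls only when it is positive, and then by less than $2$. If $w_t<4H$ for some $t\le k$, then $B_{t-1}>0$ and hence $B_k\ge-2$. This is the stated inequality. Otherwise all charges vanish.

(b) Let $p(B)=4H\min\{1,e^{-\gamma B}\}$ and $\Phi(B)=\int_B^\infty p\ge0$. The function $\log p$ is $\gamma$-Lipschitz. By the mean value theorem, for some $B'$ within $2$ of $B_{t-1}$,
$$\Phi(B_{t-1})-\Phi(B_t)=p(B')\big(x_t-(1+\gamma)z_t\big)\ge e^{-2\gamma}w_tx_t-e^{3\gamma}w_tz_t.$$
Summing gives $\sum w_tx_t\le e^{2\gamma}\Phi(B_0)+e^{5\gamma}\sum w_tz_t$. Now $\Phi(B_0)=4H(2+2L/\gamma+1/\gamma)\le12HL/\gamma$. Also $e^{2\gamma}\le2$ and $e^{5\gamma}\le1+10\gamma$. Sum over $j$. ∎

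Write $\mathbb E_t$ for expectation given the history before episode $t$, and $\rho_t$ for the vector $\rho$ in that episode. If $Y_t\in[0,1]$ is adapted and $a\in(0,1]$ is fixed, then with probability at least $1-e^{-L}$,
$$\sum_{t\le K}\mathbb E_tY_t\le(1+a)\sum_{t\le K}Y_t+2L/a.\tag{7}$$
Indeed, $\mathbb E_te^{-aY_t}\le1-(1-e^{-a})\mathbb E_tY_t\le\exp(-\frac a{1+a}\mathbb E_tY_t)$, and Markov's inequality applies to the resulting supermartingale.

**Lemma 1.** *In any run of $K$ episodes:*

(a) *all snapshots are accurate with probability at least $1-\delta/K$;*

(b) *surely, $\sum_t\langle I_t,\rho_t^2\rangle\le\Lambda$;*

(c) *with probability at least $1-e^{-L}$, $\sum_t\mathbb E_t\langle I_t,\rho_t^2\rangle\le3\Lambda$.*

*Proof.* The recorded outcomes of each triple may be drawn in advance as an i.i.d. sequence. For a fixed sample size $n$, Chernoff's bound gives $n\,\mathrm{kl}(\hat P_j(s'),P_j(s'))\le L$ except with probability $2e^{-L}$. Moreover, $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Hoeffding's inequality handles the rewards. The union bound is $2(S+1)NKe^{-L}\le\delta/K$, proving (a).

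For (b), each triple contributes at most $n_0+\sum_{n=n_0}^Kn_0/n\le n_0L$. For (c), apply (7) with $a=1$ to $\langle I_t,\rho_t^2\rangle/H$, and note that $2HL\le\Lambda$. ∎

Now fix an accurate snapshot. For known $j$ put $\lambda_j=L/n_j$, so that $\sqrt{S\lambda_j}\le\rho_j/(7H)$. Entrywise, and for $Q\in\{P,\hat P\}$,
$$|P_j-\hat P_j|\le\kappa_j=2\sqrt{\lambda_j\hat P_j}+\lambda_j\le2\sqrt{\lambda_jP_j^+},\qquad P_j^+\le(1+\tfrac1H)Q_j+8H\lambda_j.\tag{8}$$
The last bound follows by squaring $\sqrt{P_j^+}\le\sqrt{Q_j}+2\sqrt{\lambda_j}$.

By Cauchy–Schwarz, $\|\kappa_j\|_1\le3\sqrt{S\lambda_j}\le3\rho_j/(7H)$. So $P_j^+$ has mass at most $1+1/H$, and every $d^+(h,s)$ has mass at most $e$ at each step. Also, whenever $\|V\|_\infty\le2H$,
$$\mathrm{err}_j(V):=r_j-\hat r_j+(P_j-\hat P_j)V\quad\text{satisfies}\quad|\mathrm{err}_j(V)|\le\rho_j.\tag{9}$$
Finally, subtracting two copies of (1) and unrolling gives
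$$d^Q-d^{Q'}=\sum_{i\text{ known}}d_i^Q\sum_{s'}(Q_i-Q_i')(s')\,d^{Q'}(h_i+1,s').\tag{10}$$

**Lemma 2.** *For an accurate snapshot and any Markov policy:*

(a) *$d\le d^+$, $\hat d\le d^+$ and $|d-\hat d|\le d^+-\hat d$;*

(b) *$\langle d^+,f\rangle\le3\langle d^Q,f+\|f\|_\infty\rho^2\rangle$ for $f\ge0$ and $Q\in\{P,\hat P\}$, and in particular $\langle d^+,\rho^2\rangle\le6\langle d,\rho^2\rangle$;*

(c) *$\langle d^+-\hat d,\rho\rangle\le2\langle d^+,\rho^2\rangle$.*

*Proof.* (a) The first two claims hold from every starting point, because $P,\hat P\le P^+$. For the third, compare (10) for $(Q,Q')=(\hat P,P)$ and $(\hat P,P^+)$ term by term.

(b) Let $F_h(s)=\langle d^+(h,s),f\rangle\le eH\|f\|_\infty$. By (8) and $8e<49$,
$$P_j^+F_{h+1}\le(1+\tfrac1H)Q_jF_{h+1}+\|f\|_\infty\rho_j^2.$$
Insert this in (1), unroll, and use $(1+1/H)^H\le3$.

(c) By (10) and (a), the left side is at most
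$$\sum_{i\text{ known}}\sum_{s'}\sum_jd_i^+\,\kappa_i(s')\rho_j\,d_j^+(h_i+1,s').$$
By (8), $\kappa_i(s')\rho_j\le P_i^+(s')\rho_j^2/H+H\lambda_i$. The first part sums to $\sum_j(h_j-1)d_j^+\rho_j^2/H\le\langle d^+,\rho^2\rangle$. The second sums to at most $\sum_id_i^+\,eH^2S\lambda_i\le\langle d^+,\rho^2\rangle$. ∎

**Lemma 3.** *Let $Q\in\{P,\hat P\}$ and let $V_1,\dots,V_{H+1}$ take values in $[-H,2H]$. Suppose $V_h(s)\le Q_jV_{h+1}+3$ for every known $j=(h,s,a)$ that the policy plays. Then*
$$\sum_{j\text{ known}}d_j^Q\,\mathrm{Var}_{Q_j}(V_{h_j+1})\le27H^2.$$

*Proof.* Put $W=V+H\in[0,3H]$. The hypothesis gives $W_h(s)^2-(Q_jW_{h+1})^2\le18H$. Hence
$$\mathrm{Var}_{Q_j}(V_{h+1})\le Q_j(W_{h+1}^2)-W_h(s)^2+18H.$$
In expectation, the first two terms telescope along the cut trajectory to at most $9H^2$. The last contributes at most $18H^2$. ∎

The hypothesis of Lemma 3 is one-sided, so large prices do not affect it.

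### A.3 Supplementary Materials for Algorithm 1

Let $\tau\le K$ be the number of episodes before the first inaccurate snapshot. The event $\{t\le\tau\}$ is determined before episode $t$. By (3), $|\xi_t(j)|\le4H$. Also $0\le c_t(j)\le6$. Thus $\eta|\xi_t(j)+c_t(j)|\le1/2$ and $y_t>0$, whether or not the snapshots are accurate.

**Lemma 4.** *For $t\le\tau$ we have $\mathbb E_t\langle w_t,I_t\rangle\le6H$. Moreover,*
$$\mathbb E\sum_{t\le\tau}\Big[\langle\mu^*,r-w_t\rangle-G_t+\langle w_t,I_t\rangle\Big]\le\frac{2HNL}\gamma+120\gamma HK+50H\Lambda.$$

*Proof.* Fix $t\le\tau$. For known $j$ let
$$g_t(j)=r_j+P_jV_{h_j+1}-q_j=\mathrm{err}_j(V_{h_j+1})-b_j,$$
and let $g_t(j)=0$ otherwise. Then $|g_t(j)|\le2\rho_j$ and $\mathbb E_t\xi_t(j)=d_jg_t(j)$.

*Step 1: two telescoping sums.* For unknown $j$, (3) gives $r_j+P_jV_{h_j+1}\le q_j$. So every triple $j=(h,s,a)$ satisfies $r_j-w_t(j)+P_jV_{h+1}-V_h(s)\le g_t(j)$. Weighting by $\mu^*$,
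$$\langle\mu^*,r-w_t\rangle\le V_1(s_1)+\langle\mu^*,g_t\rangle.\tag{11}$$
Since $\pi_t$ is greedy, $V_h(s)=q_j-w_t(j)$ at each recorded triple. Let $\chi_t\le\langle I_t,\rho_t^2\rangle$ indicate that an unknown triple is recorded. Summing along the trajectory,
$$V_1(s_1)\le G_t-\langle w_t,I_t\rangle-\sum_j\xi_t(j)+2H\chi_t.\tag{12}$$
We have $V_1(s_1)\ge-H$, $G_t\le H$ and $|\mathbb E_t\sum_j\xi_t(j)|\le2H$. So (12) gives the first claim.

*Step 2: optimism on average.* Let $j$ be known. At the saddle point, $b_j=\rho_j$ if $\hat d_j<1/y_t(j)$, and $b_j=-\rho_j$ if $\hat d_j>1/y_t(j)$. By (9), in every case
$$\big(y_t(j)\hat d_j-1\big)g_t(j)\ge0.$$
Lemma 2(a) gives $d_jg_t(j)+c_t(j)\ge\hat d_jg_t(j)$. Therefore
$$\mathbb E_ty_{t+1}(j)\le y_t(j)-\eta\,y_t(j)\hat d_jg_t(j)\le y_t(j)-\eta g_t(j).$$
This holds trivially for unknown $j$. Summing over $t\le\tau$, and using $y>0$ and $|g_t(j)|\le2$, we get
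$$\mathbb E\sum_{t\le\tau}g_t(j)\le\frac1\eta,\qquad \mathbb E\,y_{\tau+1}(j)\le1+2\eta K\le e^L.\tag{13}$$
The vector $\mu^*$ is deterministic and has mass $H$. Hence $\mathbb E\sum_{t\le\tau}\langle\mu^*,g_t\rangle\le H/\eta$.

*Step 3: the observed errors.* Apply $\log(1-a)\ge-a-a^2$, valid for $|a|\le1/2$, to the product defining $y_{\tau+1}(j)$. Since $2\eta c_t(j)\le1$,
$$-\sum_{t\le\tau}\xi_t(j)\le\frac{\log y_{\tau+1}(j)}\eta+2\sum_{t\le\tau}c_t(j)+2\eta\sum_{t\le\tau}\xi_t(j)^2.$$
We sum over $j$ and bound the expectations of the three terms.

- By (13) and Jensen's inequality, the first is at most $NL/\eta$.
- By Lemma 2(b,c), $\sum_jc_t(j)\le24\langle d,\rho_t^2\rangle=24\,\mathbb E_t\langle I_t,\rho_t^2\rangle$. By Lemma 1(b), the second is at most $48\Lambda$.
- At known triples played by $\pi_t$, we have $V_h(s)\le q_j\le P_jV_{h+1}+3$. Lemma 3 gives
$$\mathbb E_t\sum_j\xi_t(j)^2\le\sum_{j\text{ known}}d_j\Big(g_t(j)^2+\tfrac12+2\mathrm{Var}_{P_j}(V_{h_j+1})\Big)\le60H^2.$$
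So the third is at most $120\eta H^2K$.

Combining these bounds with (11), (12) and Step 2 gives the total $(H+NL)/\eta+120\eta H^2K+48\Lambda+2H\Lambda$. Substitute $\eta=\gamma/H$. ∎

*Proof of Theorem 1.* Greedy policies never give advice priced at $4H$, so Proposition 2 applies with $z_t=I_t$. Part (a) and (6) give $\psi(\bar I_k)\le\frac1k\sum_{t\le k}\psi(x_t)<\infty$ for every $k$.

By (5), Lemma 4 and Proposition 2(b) with $k=\tau$,
$$\mathbb E\sum_{t\le\tau}\big(\mathrm{OPT}-G_t+\psi(x_t)\big)\le\frac{26HNL}\gamma+180\gamma HK+50H\Lambda.$$
Each term with $t>\tau$ is at most $5HN$, and $\mathbb P(\tau<K)\le\delta/K$. These terms add at most $5HN\le5H\Lambda$. Now use $1/\gamma\le20+\sqrt{K/(NL)}$ and $520NL\le6\Lambda$ to obtain
$$\mathbb E\sum_{t\le K}\big(\mathrm{OPT}-G_t+\psi(x_t)\big)\le\mathcal R.\tag{14}$$
The left side is at least $\mathrm{Reg}(K)$. ∎

*Proof of Corollary 1.* Consider one run. Let $\bar\pi$ be its mixture, $\bar\psi=\frac1K\sum_t\psi(x_t)$, and $Z=\mathrm{OPT}-V^{\bar\pi}+\bar\psi$. For $j\in\mathcal J$ we have $K\mu_j^{\bar\pi}=\sum_t\mathbb E_tI_t(j)$.

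Apply (7) with $a=\gamma$ to each such $j$. Outside an event of probability $Ne^{-L}$,
$$K\mu_j^{\bar\pi}\le(1+\gamma)\sum_tI_t(j)+2L/\gamma\qquad\text{for all }j\in\mathcal J.$$
If the price of $j$ ever fell below $4H$, Proposition 2(a) bounds the right side by $\sum_tx_t(j)$. If it never did, then $\mu_j^{\bar\pi}=0$. By (6), on this event,
$$0\le\mathrm{OPT}-U(\bar\pi)\le Z.\tag{15}$$
Always $Z\ge-H$, and (14) gives $\mathbb EZ\le\mathcal R/K$. Since $Ne^{-L}\le1/K$, we get $\mathbb E\max\{Z,0\}\le(\mathcal R+H)/K\le\epsilon/4$. Thus $Z\le\epsilon/2$ with probability at least $1/2$. With probability at least $1-\delta/2$, some run achieves this.

By the Azuma–Hoeffding inequality, $|\frac1K\sum_tG_t-V^{\bar\pi}|\le H\sqrt{L/K}\le\epsilon/4$ except with probability $2e^{-2L}$. This bound and (15) hold in all runs with probability at least $1-\delta/2$. The selected run then has $Z\le\epsilon$, and (15) finishes the proof. ∎

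### A.4 Supplementary Materials for Algorithm 2

Fix an accurate snapshot.

**Lemma 5.** *For a deterministic Markov policy, let $\Gamma=\langle d^+,\rho^2\rangle$. Then $|d-\hat d|\le\Delta$. If $f\ge0$ and $\langle\hat d(h,s),f\rangle\le2H$ for all $(h,s)$, then*
$$\langle\Delta,f\rangle\le4\sqrt{L\Gamma}+3\Gamma.$$

*Proof.* Use (10) with $(Q,Q')=(P,\hat P)$. Since $P_i-\hat P_i$ sums to zero, we may replace $\hat d(h_i+1,s')$ by $u_i(s')$. Then (8) and $d\le d^+$ give the first claim.

For known $i$, put
$$a_i(s')=\langle|u_i(s')|,f\rangle\le4H,\qquad v_i=\sum_{s'}\hat P_i(s')a_i(s')^2,$$
and put $v_i=0$ otherwise. We first bound $\langle\hat d,v\rangle$.

Draw a cut trajectory under $\hat P$. Let $X\in\mathbb R^N$ have entry $f_j$ at each recorded triple and zero elsewhere. Let $M_h$ be its conditional expectation given the trajectory up to $s_h$, so $M_{H+1}=X$. If a known triple $i$ is recorded at step $h$, then (1) shows that $M_{h+1}-M_h$ is the entrywise product of $f$ and $u_i(s_{h+1})$. Otherwise the increment is zero. Hence
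$$\langle\hat d,v\rangle=\sum_h\mathbb E\|M_{h+1}-M_h\|_1^2.$$

Take $p=1+1/L$. Since $N\le e^L$, we have $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). As in Pisier (1975), martingale increments therefore satisfy
$$\mathbb E\|M_{h+1}\|_p^2\ge\mathbb E\|M_h\|_p^2+(p-1)\,\mathbb E\|M_{h+1}-M_h\|_p^2.$$
Summing gives $\langle\hat d,v\rangle\le e^2L\,\mathbb E\|X\|_1^2$. Let $X_h$ be the amount of $f$ collected at step $h$. Using the hypothesis on $f$ twice,
$$\mathbb E\|X\|_1^2\le2\,\mathbb E\sum_hX_h\sum_{h'\ge h}X_{h'}\le4H\,\mathbb E\sum_hX_h\le8H^2.$$
So $\langle\hat d,v\rangle\le60H^2L$. Since $\|v\|_\infty\le16H^2$, Lemma 2(b) gives $\langle d^+,v\rangle\le H^2(180L+48\Gamma)$.

Finally, by (8) and Cauchy–Schwarz,
$$\sum_{s'}\kappa_i(s')a_i(s')\le2\sqrt{S\lambda_iv_i}+4HS\lambda_i\le\frac{2\rho_i\sqrt{v_i}}{7H}+\frac{4\rho_i^2}{49}.$$
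Weight by $d_i^+$ and apply Cauchy–Schwarz again:
$$\langle\Delta,f\rangle\le\tfrac27\sqrt{\Gamma(180L+48\Gamma)}+\tfrac4{49}\Gamma\le4\sqrt{L\Gamma}+3\Gamma.\qquad∎$$

**Lemma 6.** *With the bonuses of Algorithm 2, every price vector $w$ satisfies $\langle\mu^*,r-w\rangle\le V_1(s_1)+2\alpha$.*

*Proof.* Let $V^\circ$ be the optimal value function of the true MDP with rewards $r-w$, and let $\pi^\circ$ be a deterministic optimal policy. Then $\langle\mu^*,r-w\rangle\le V_1^\circ(s_1)$. Because defer is free, $0\le V_h^\circ\le H-h+1$.

For known $j=(h,s,a)$, let $\sigma_j^2=\mathrm{Var}_{\hat P_j}(V_{h+1}^\circ)$. Center $V^\circ_{h+1}$ at its $\hat P_j$-mean and apply (8):
$$|\mathrm{err}_j(V_{h+1}^\circ)|\le\sqrt{\lambda_j}+2\sigma_j\sqrt{S\lambda_j}+HS\lambda_j\le\frac{2\rho_j(1+\sigma_j)}{7H}\le\frac{\rho_j^2}\alpha+\frac{2\alpha(1+\sigma_j^2)}{49H^2}.$$
By (9), the error is also at most $\rho_j$. So if $\pi^\circ$ plays a known $j$, then
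$$V_h^\circ(s)\le\tilde r_j+b_j-w_j+\hat P_jV_{h+1}^\circ+\frac{2\alpha(1+\sigma_j^2)}{49H^2}.$$
If it plays an unknown $j$, then $V_h^\circ(s)\le\tilde r_j-w_j$.

Unroll these inequalities under $\hat P$ and $\pi^\circ$. The reward terms sum to at most $V_1(s_1)$. Lemma 3 applies, because (9) gives $V_h^\circ(s)\le\hat P_jV_{h+1}^\circ+2$ at known triples. So the remaining terms sum to at most $2\alpha(H+27H^2)/(49H^2)\le2\alpha$. ∎

*Proof of Proposition 3.* If $w_t(j)=4H$, then $\pi_t$ does not play $j$, so $\hat d_j=\Delta_j=0$. Hence Proposition 2 applies. By Lemma 5, the vector $d$ of $\pi_t$ is at most $z_t$ on $\mathcal J$. Proposition 2(a) and (6) now give
$$U(\bar\pi)\ge\langle\bar d,r\rangle-\frac1K\sum_t\psi(x_t).\tag{16}$$

Fix a round and drop its index. On known triples $\tilde r_j\le r_j+\rho_j/(7H)$, and on unknown triples $\tilde r_j\le2H\rho_j^2$. Also $\langle\hat d,\rho\rangle\le\sqrt{H\Gamma}$. Therefore
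$$V_1(s_1)=\langle\hat d,\tilde r+b-w\rangle\le\langle\hat d,r-w\rangle+\sqrt\Gamma+2H\Gamma+\Gamma/\alpha.$$

Since $b\ge0$ and defer is free, $V_h(s)\ge0$ everywhere. Thus
$$\langle\hat d(h,s),w\rangle\le\langle\hat d(h,s),\tilde r+b\rangle\le2H.$$
So Lemma 5 applies to $f=w$ as well as to $f=r$. It bounds each of $\langle\hat d-d,r\rangle$ and $\langle w,z\rangle-\langle w,\hat d\rangle$ by $4\sqrt{L\Gamma}+3\Gamma$. As $10\gamma\le1/2$, it also gives $10\gamma\langle w,z\rangle\le20\gamma H+2\sqrt{L\Gamma}+2\Gamma$. Together with Lemma 6,
$$\begin{aligned}\langle\mu^*,r-w\rangle+(1+10\gamma)\langle w,z\rangle&\le\langle d,r\rangle+2\alpha+20\gamma H+11\sqrt{L\Gamma}+10H\Gamma+\Gamma/\alpha\\&\le\langle d,r\rangle+8\alpha+20\gamma H+60(L/\alpha+H)\langle d,\rho^2\rangle.\end{aligned}$$
The second line uses $11\sqrt{L\Gamma}\le6\alpha+6L\Gamma/\alpha$ and $\Gamma\le6\langle d,\rho^2\rangle$.

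Average over the rounds, and apply (5), Proposition 2(b) and (16):
$$\mathrm{OPT}-U(\bar\pi)\le8\alpha+20\gamma H+\frac{24HNL}{\gamma K}+60(L/\alpha+H)\langle\bar d,\rho^2\rangle.$$
The two middle terms sum to at most $44H\sqrt{NL/K}+480HNL/K\le7\alpha+5H\Lambda/K$. Since $\alpha=(L/\alpha)(\Lambda/K)$, the proposition follows. ∎

For the last two proofs, work on the events of Lemma 1(a,c). Together they have probability at least $1-\delta/K-e^{-L}\ge1-\delta$.

*Proof of Theorem 2.* Let $\Gamma_k^*$ be the maximum of $\langle d^+,\rho^2\rangle$ in episode $k$. By Lemma 2(b), $\Gamma_k^*\le6\,\mathbb E_k\langle I_k,\rho_k^2\rangle$. Hence $\min_k\Gamma_k^*\le18\Lambda/K$. At the retained snapshot, every Markov policy therefore has $\langle d,\rho^2\rangle\le18\Lambda/K$. None of this depends on $\psi$. Proposition 3 bounds the suboptimality, for all $\psi$, by $60\cdot19\,(L/\alpha+H)\Lambda/K$, which is the stated bound. ∎

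*Proof of Theorem 3.* Proposition 3 applies in every episode, so every $\bar\pi^k$ has finite burden. In episode $k$ we have $\langle\bar d,\rho^2\rangle=\mathbb E_k\langle I_k,\rho_k^2\rangle$, and these terms sum to at most $3\Lambda$. The regret is therefore at most
$$60(L/\alpha+H)\cdot4\Lambda=240\big(\sqrt{KL\Lambda}+H\Lambda\big).\qquad∎$$
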